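# When Sine Transform Preconditioners Are Frobenius Minimax For Symmetric Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal transform based preconditioner is the Frobenius-nearest matrix among those diagonalized by a prescribed unitary transform. We ask when the sine transform is the best transform to prescribe. Consider the real symmetric Toeplitz matrices whose diagonals satisfy $|t_k|\le a_k$, where $a_1\ge a_2\ge\cdots\ge0$ and $a_2>0$, and rank all unitary transforms by their worst Frobenius error on this class. We prove that the sine transform is asymptotically best, with ratio tending to one, in exactly two cases: either $\sum ka_k^2=\infty$, or $a_k=cr^k$ for $k\ge2$ and $a_1\ge cr$, with $0<r<1$. In every other case it is beaten by a real fast transform, although never by more than an absolute constant factor.

**Key Words.** Toeplitz matrix, sine transform, optimal preconditioner, minimax approximation.

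**AMS(MOS) Subject Classifications.** 65F08, 15B05, 15A60.

## 1 Introduction

Symmetric positive definite Toeplitz systems $T\mathbf x=\mathbf b$ are often solved by the conjugate gradient method with a preconditioner $U\Lambda U^*$. Here $\Lambda$ is diagonal and the unitary matrix $U$ is chosen before $T$ is known. If $\mathbf u_1,\dots,\mathbf u_n$ are the columns of $U$, the matrix of this form nearest to a given $A$ in the Frobenius norm is

$$p_U(A)=\sum_{j=1}^n(\mathbf u_j^*A\mathbf u_j)\,\mathbf u_j\mathbf u_j^* .$$

The Fourier matrix gives the optimal circulant preconditioner $c(A)$ of T. Chan [5]. The sine transform matrix $S_n$ gives the preconditioner $s(A)$ of Chan, Ng and Wong [4]. They constructed $s(T)$ in $O(n)$ operations and proved superlinear convergence for positive continuous generating functions.

In these constructions only $\Lambda$ is optimized. Particular fast transforms have been compared with one another by Unser [13], Bini and Favati [2], and Di Fiore and Zellini [7]. Serra [12] gave a test ensuring that a given transform produces clustering, and Fasino et al. [9] showed that orthogonal Cauchy-like transforms fail it.

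The closest result we know on *all* unitary transforms comes from signal design. Let $Z$ be the nilpotent shift matrix. Xiong et al. [14], settling a conjecture of Liu et al. [11], proved that the Fourier matrix maximizes $\sum_{k\le b}\sum_j|\mathbf u_j^*Z^k\mathbf u_j|^2$ for every $b$. In the present language, circulants are best on average for complex Hermitian Toeplitz matrices whose diagonals have nonincreasing moduli and independent uniform phases. There every diagonal forces an error, because $Z^k$ is not normal. The real symmetric problem is different. Each $Z^k+(Z^k)^t$ can be diagonalized exactly, so a lower bound has to come from the interaction of different diagonals.

Our aim is to determine when the sine transform is the best unitary transform for real symmetric Toeplitz matrices. We fix nonincreasing bounds $|t_k|\le a_k$ with $a_2>0$, and measure a transform by the largest value of $\|T-p_U(T)\|_F^2$. The competitors may be complex, need not be fast, and may depend on $n$ and on the bounds. There turn out to be three regimes.

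- If $\sum ka_k^2=\infty$, no transform improves on the leading term of the error of $S_n$.
- If $a_k=cr^k$ for $k\ge2$ and $a_1\ge cr$, with $0<r<1$, the error of $S_n$ has a positive limit and no transform lowers it by more than $O(1/n)$. The limit for circulants is $r^{-2}$ times as large.
- For all other bounds, composing $S_n$ with a fixed rotation of finitely many coordinates lowers the error by a fixed amount for all large $n$.

The paper is organized as follows. In §2 we compute the error of $s(T)$ and express the error of a general transform through variances. In §3 we treat the case $\sum ka_k^2<\infty$. In §4 we treat slowly decaying diagonals and obtain the main theorem. Examples and remarks are in §5.

## 2 The Error of the Optimal Preconditioner

Let $n\ge3$ and $\theta_j=\pi j/(n+1)$. The $j$th column $\mathbf s_j$ of $S_n$ has entries $\sqrt{2/(n+1)}\,\sin l\theta_j$, $1\le l\le n$. For $1\le k<n$ let $E_k=Z^k+(Z^k)^t$, so that a real symmetric Toeplitz matrix is

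$$T=t_0I+\sum_{k=1}^{n-1}t_kE_k .$$

The map $p_U$ is an orthogonal projection for the inner product $\langle A,B\rangle=\operatorname{tr}(A^*B)$. It preserves Hermitian matrices and fixes $I$. Thus $T-p_U(T)$ does not depend on $t_0$, and nothing below changes if $T$ is required to be positive definite.

**Definition 1** *Given nonnegative numbers $a_1,a_2,\dots$, let*

$$R_n(U)=\max\{\|T-p_U(T)\|_F^2:\ |t_k|\le a_k,\ 1\le k<n\},\qquad R_n^*=\min_U R_n(U),$$

*where the minimum is over all $n$-by-$n$ unitary matrices. The sine transform is asymptotically minimax if $R_n^*/R_n(S_n)\to1$. We also write $e_k(U)=\|E_k-p_U(E_k)\|_F^2$.*

We use the following decomposition, in the form given in [4, Lemma 2].

**Lemma 1 (Bini and Di Benedetto [1], Boman and Koltracht [3])** *Let $H_k$ have $(l,m)$th entry $1$ if $l+m=k$ or $l+m=2n+2-k$, and $0$ otherwise. Then $S_n$ diagonalizes $E_k-H_k$ for $1\le k<n$.*

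From now on $\int$ denotes the mean over the unit circle $z=e^{i\theta}$. The next formula is elementary. It shows that different diagonals contribute orthogonally to the error of $s(T)$.

**Theorem 1** *For every real symmetric Toeplitz matrix $T$,*

$$\|T-s(T)\|_F^2=\frac{2}{n+1}\sum_{k=1}^{n-1}(k-1)(n-k)\,t_k^2 .$$

*In particular, $e_k(S_n)=2(k-1)(n-k)/(n+1)$ and $R_n(S_n)=\sum_{k<n}a_k^2e_k(S_n)$.*

**Proof:** By Lemma 1, $E_k-s(E_k)=H_k-s(H_k)$. The two corners of $H_k$ contribute equally to $\mathbf s_j^tH_k\mathbf s_j$, which gives

$$\mathbf s_j^tH_k\mathbf s_j=\frac{2\,\xi_k(\theta_j)}{n+1},\qquad \xi_k(\theta)=\sum_{l=1}^{k-1}\bigl[\cos(k-2l)\theta-\cos k\theta\bigr].$$

The product $\xi_k\xi_m$ is even, has degree less than $2n+2$, and vanishes at $0$ and $\pi$. Hence $\sum_j(\xi_k\xi_m)(\theta_j)=(n+1)\int\xi_k\xi_m$, and

$$\langle E_k-s(E_k),E_m-s(E_m)\rangle=2(k-1)\delta_{km}-\frac4{n+1}\int\xi_k\xi_m .$$

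The Fourier coefficients of $\xi_k$ are $1$ at the frequencies $k-2,k-4,\dots,2-k$ and $-(k-1)/2$ at $\pm k$. So $\int\xi_k^2=(k^2-1)/2$. These coefficients sum to zero, and for $m>k$ the coefficients of $\xi_m$ are constant on their support. So $\int\xi_k\xi_m=0$ for $m\neq k$, and the formula follows. □

**Definition 2** *For $\mathbf x$ in $\mathbf C^n$ or $\ell^2(\mathbf Z)$, let $\hat x(z)=\sum_lx_lz^{l-1}$. For a continuous function $g$ from the circle to $\mathbf C^d$, let*

$$V(g,\mathbf x)=\min_{\lambda\in\mathbf C^d}\int|g-\lambda|^2|\hat x|^2 .$$

For $\mathbf x\ne0$ the minimizer is the weighted mean of $g$, and

$$V(g,\mathbf x)=\frac1{2\|\mathbf x\|_2^2}\iint|g(\theta)-g(\phi)|^2\,|\hat x(e^{i\theta})|^2|\hat x(e^{i\phi})|^2 .\tag{1}$$

For scalar $g$ with Fourier coefficients $g_k$, write $\mathcal T_n(g)=[g_{l-m}]$. The real-valued case of the next identity appears in the proof of [9, Theorem 3.7].

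**Lemma 2** *For continuous scalar $g$ and unitary $U$,*

$$\|\mathcal T_n(g)-p_U(\mathcal T_n(g))\|_F^2=\sum_{j=1}^nV(g,\mathbf u_j)-\sum_{k\in\mathbf Z}\min(|k|,n)|g_k|^2 .$$

**Proof:** Put $\lambda_j=\mathbf u_j^*\mathcal T_n(g)\mathbf u_j=\int g|\hat u_j|^2$. The left side equals $\sum_{|k|<n}(n-|k|)|g_k|^2-\sum_j|\lambda_j|^2$. Since $\sum_j|\hat u_j|^2=n$ on the circle, $\sum_jV(g,\mathbf u_j)=n\sum_k|g_k|^2-\sum_j|\lambda_j|^2$. □

## 3 Rapidly Decaying Diagonals

In this section $\sum ka_k^2<\infty$, and monotonicity of the bounds is not needed. By Theorem 1,

$$R_n(S_n)\le R_\infty:=2\sum_{k\ge2}(k-1)a_k^2\qquad\text{and}\qquad R_n(S_n)\to R_\infty .\tag{2}$$

We call the bounds *geometric* if, for some $c>0$ and $0<r<1$,

$$a_1\ge cr\qquad\text{and}\qquad a_k=cr^k\quad(k\ge2).\tag{3}$$

We first show that $R_\infty$ cannot be improved for geometric bounds. The hardest matrices come from a generating function with a pole on the imaginary axis. Because this function is even, an estimate at the pole also holds at its conjugate.

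**Lemma 3** *Let $0<r<1$, $\rho=ir$ and $f(z)=\sum_{k\in\mathbf Z}\rho^{|k|}z^k$. Then for all $\mathbf x\in\mathbf C^n$,*

$$V(f,\mathbf x)\ge\frac{r^2(1+r^2)}{2(1-r^2)}\bigl(|\hat x(\rho)|^2+|\hat x(-\rho)|^2\bigr).$$

**Proof:** We have $f(z)=(1-\rho^2)z/[(1-\rho z)(z-\rho)]$. Fix $\lambda\in\mathbf C$ and set

$$h(z)=(f(z)-\lambda)\,\frac{z-\rho}{1-\bar\rho z}.$$

This function is analytic on the closed disc and satisfies $|h|=|f-\lambda|$ on the circle. Moreover $h(\rho)=\rho/(1-r^2)$, whatever the value of $\lambda$.

Let $h_0$ be the outer factor of $h$, see [8, Chapter 2]. Thus $h_0$ is bounded and analytic, $|h_0|=|h|$ almost everywhere on the circle, and $|h_0|\ge|h|$ in the disc. Also $\log|h_0|$ is the Poisson integral of $\log|f-\lambda|$, which is even in $\theta$. Hence $|h_0(\bar z)|=|h_0(z)|$. As $\bar\rho=-\rho$, we get

$$|h_0(\pm\rho)|\ge\frac r{1-r^2}.$$

For any $F$ in the Hardy space $H^2$, with even and odd parts $F_e$ and $F_o$, the Cauchy–Schwarz inequality gives

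$$|F(\rho)|^2+|F(-\rho)|^2=2|F_e(\rho)|^2+2|F_o(\rho)|^2\le\frac2{1-r^4}\int|F|^2 .$$

Taking $F=h_0\hat x$, we obtain

$$\int|f-\lambda|^2|\hat x|^2\ge\frac{1-r^4}2\cdot\frac{r^2}{(1-r^2)^2}\bigl(|\hat x(\rho)|^2+|\hat x(-\rho)|^2\bigr).\qquad\square$$

Lemma 3 sees only the beginning of the vector $\mathbf x$. To use it at both ends we borrow the IMS localization formula from the theory of Schrödinger operators [6].

**Theorem 2** *If the bounds satisfy (3), then*

$$\frac{2c^2r^4}{(1-r^2)^2}-\frac{C_rc^2}{n}\le R_n^*\le R_n(S_n)\le\frac{2c^2r^4}{(1-r^2)^2},$$

*where $C_r$ depends only on $r$.*

**Proof:** The upper bound is (2). For the lower bound we may take $c=1$. Let $f$ be as in Lemma 3 and write $A=\mathcal T_n(f)=T'+iT''$ with $T',T''$ real symmetric. The powers of $\rho$ are alternately real and imaginary, so both matrices $T'\pm T''$ have $|t_k|=r^k$. For Hermitian $X$ and $Y$,

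$$\|X+iY\|_F^2=\tfrac12\bigl(\|X+Y\|_F^2+\|X-Y\|_F^2\bigr).$$

Together with Lemma 2 this gives

$$R_n(U)\ge\|A-p_U(A)\|_F^2\ge\sum_jV(f,\mathbf u_j)-\frac{2r^2}{(1-r^2)^2}.\tag{4}$$

Let $\mathbf u$ be a unit vector, $\lambda=\mathbf u^*A\mathbf u$ and $M=\mathcal T_n(|f-\lambda|^2)$. Then $V(f,\mathbf u)=\mathbf u^*M\mathbf u$, and $V(f,\mathbf x)\le\mathbf x^*M\mathbf x$ for all $\mathbf x$. Since $f$ is smooth and $|\lambda|\le\|f\|_\infty$, the diagonals $M_k$ of $M$ satisfy $\sum k^2|M_k|\le C_r$.

Put $\vartheta_l=\pi(l-1)/(2n-2)$ and $D=\operatorname{diag}(\cos\vartheta_l)$, and let $J$ be the reversal matrix. Then $JDJ=\operatorname{diag}(\sin\vartheta_l)$, and $JMJ=M$ because $f$ is even. Therefore $M-DMD-JDMDJ$ has entries

$$M_{l-m}\bigl(1-\cos(\vartheta_l-\vartheta_m)\bigr).$$

Its spectral norm is at most $C_r/n^2$, and so

$$V(f,\mathbf u)\ge V(f,D\mathbf u)+V(f,DJ\mathbf u)-C_r/n^2 .$$

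Both $\{\mathbf u_j\}$ and $\{J\mathbf u_j\}$ are orthonormal bases. For any orthonormal basis $\{\mathbf v_j\}$,

$$\sum_j|\widehat{Dv_j}(\pm\rho)|^2=\sum_{l=1}^nr^{2l-2}\cos^2\vartheta_l\ge\frac1{1-r^2}-\frac{C_r}{n^2}.$$

Lemma 3 now yields

$$\sum_jV(f,\mathbf u_j)\ge\frac{2r^2(1+r^2)}{(1-r^2)^2}-\frac{C_r}n .$$

Substitution in (4) completes the proof. □

We turn to the converse. The first variation of the error under a rotation of $S_n$ will be a combination of the quadratic forms

$$\omega_{lm}(t)=\sum_{k=m+1}^lt_k\,t_{l+m-k},\qquad1\le m<l .$$

We regard them as continuous functions on the compact space $\mathbf V=\prod_{k\ge1}\{-a_k,a_k\}$.

**Lemma 4** *Suppose that $a_2>0$, $a_k\to0$, and the bounds are not geometric. Then some finite real linear combination $q$ of the $\omega_{lm}$ satisfies $q\ge1$ on $\mathbf V$.*

**Proof:** Suppose not. Then the span of the $\omega_{lm}$ misses the open cone of strictly positive continuous functions on $\mathbf V$. By the Hahn–Banach and Riesz theorems there is a probability measure on $\mathbf V$ with $\mathbb E\,\omega_{lm}=0$ for all $m<l$. Now

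$$\omega_{k+1,k-1}=t_k^2+t_{k-1}t_{k+1},\qquad\omega_{k+2,k-2}=t_k^2+2t_{k-1}t_{k+1}+t_{k-2}t_{k+2}.$$

Hence

$$\mathbb E\,t_{k-1}t_{k+1}=-a_k^2\quad(k\ge2),\qquad\mathbb E\,t_{k-2}t_{k+2}=a_k^2\quad(k\ge3).\tag{5}$$

The first relation gives $a_k^2\le a_{k-1}a_{k+1}$. So all $a_k$ are positive and the ratios $a_{k+1}/a_k$ are nondecreasing. They are less than $1$ because $a_k\to0$. It follows that the numbers $\beta_k=a_k^2/(a_{k-1}a_{k+1})$ lie in $(0,1]$ and tend to $1$.

Write $t_k=\epsilon_ka_k$ with $\epsilon_k=\pm1$. For $k\ge3$, (5) says that

$$\mathbb E\,\epsilon_{k-2}\epsilon_k=-\beta_{k-1},\qquad\mathbb E\,\epsilon_k\epsilon_{k+2}=-\beta_{k+1},\qquad\mathbb E\,\epsilon_{k-2}\epsilon_{k+2}=\beta_{k-1}\beta_k^2\beta_{k+1}.$$

Taking the expectation of $(1+\epsilon_{k-2}\epsilon_k)(1+\epsilon_k\epsilon_{k+2})\ge0$, we find

$$\beta_{k-1}\beta_{k+1}(1-\beta_k^2)\le(1-\beta_{k-1})(1-\beta_{k+1}),\qquad k\ge3.\tag{6}$$

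There are arbitrarily large $k$ with $\beta_k\le\beta_{k+1}$. If $\beta_k<1$ for such a $k$, then (6) gives $\beta_{k-1}\beta_{k+1}\le1-\beta_{k-1}$, which is false for large $k$. Thus $\beta_k=1$ for arbitrarily large $k$.

By (6), $\beta_{k+1}=1$ implies $\beta_k=1$ whenever $k\ge3$. Hence $\beta_k=1$ for all $k\ge3$. Together with $\beta_2\le1$ this is (3), a contradiction. □

**Theorem 3** *Suppose that $a_2>0$, $\sum ka_k^2<\infty$, and the bounds are not geometric. Then there are $\delta>0$ and a real orthogonal matrix $Q$ of fixed order $L$ such that, for all large $n$,*

$$R_n\bigl((Q\oplus I_{n-L})S_n\bigr)\le R_n(S_n)-\delta .$$

**Proof:** Let $q=\sum_{m<l\le L}x_{lm}\omega_{lm}$ be given by Lemma 4, and let $n>L$. Let $X$ be the skew-symmetric matrix with $X_{lm}=-x_{lm}$ for $m<l\le L$ and zeros outside its leading $L$-by-$L$ block. We take $U=e^{\tau X}S_n$, with $\tau$ to be chosen.

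The squared error is convex in $T$, so it suffices to consider $t\in\mathbf V$ and $t_0=0$. Put $H=\sum_{k<n}t_kH_k$ and $K=T-H$. By Lemma 1, $U$ diagonalizes $e^{\tau X}Ke^{-\tau X}$. Therefore

$$\|T-p_U(T)\|_F^2\le\Phi(\tau):=\|T-e^{\tau X}Ke^{-\tau X}\|_F^2 .$$

We have $\Phi(0)=\|H\|_F^2\le R_\infty$. Differentiation gives

$$\Phi'(0)=2\langle X,TH-HT\rangle,\qquad|\Phi''(\tau)|\le2\|XT-TX\|_F\|XK-KX\|_F .$$

Each row of $T$ and of $H$ has squared norm at most $2\sum a_k^2$. As $X$ is supported in a fixed block, $|\Phi''|\le C_0$ for some $C_0>0$ independent of $n$, $t$ and $\tau$.

Let $H'$ be the upper left corner of $H$, with entries $t_{l+m}$ for $l+m<n$. For $m<l\le L$,

$$(TH'-H'T)_{lm}=\sum_{k=m+1}^{n-1}t_kt_{|l+m-k|}-\sum_{k=l+1}^{n-1}t_kt_{|l+m-k|}=\omega_{lm}(t).$$

The first $L$ rows and columns of $H-H'$ each have squared norm at most $\sum_{k>n-L}a_k^2$, which tends to zero. Hence $\Phi'(0)=-4q(t)+o(1)\le-3$ for large $n$, uniformly on $\mathbf V$.

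The choice $\tau=3/C_0$ gives $R_n(U)\le R_\infty-9/(2C_0)$. Since $e^{\tau X}=Q\oplus I_{n-L}$ with $Q$ independent of $n$, the theorem follows from (2). □

## 4 Slowly Decaying Diagonals

In this section $C$ denotes absolute constants. For $1\le b<n$ we put

$$g(\theta)=(e^{ik\theta})_{k=1}^b,\qquad f(\theta)=(2\cos k\theta)_{k=1}^b,\qquad\Sigma=\sum_{k=1}^b\Bigl(2k-\frac{k^2}n\Bigr).$$

By Lemma 2,

$$\sum_{k=1}^be_k(U)=\sum_{j=1}^nV(f,\mathbf u_j)-\sum_{k=1}^b2k .\tag{7}$$

We will show that $\sum_jV(f,\mathbf u_j)\ge2\Sigma-Cb\log2b$. The idea is to cut each $\hat u_j$ into frequency bands that avoid $0$ and $\pi$. On each band, distances along the real curve $f$ are nearly $\sqrt2$ times those along the complex curve $g$.

We begin with an inequality for $g$. Summed over an orthonormal basis it gives the theorem of Xiong et al. [14] quoted in §1, and a diagonal majorant is also used by Li and Yuan [10]. We claim no novelty for it. We include a proof because we need it for individual vectors.

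**Lemma 5** *There are numbers $\mu_1,\dots,\mu_n\in[0,2b]$ with $\sum_l\mu_l=\Sigma$ such that $V(g,\mathbf x)\ge\sum_l\mu_l|x_l|^2$ for all $\mathbf x\in\mathbf C^n$.*

**Proof:** Let $c_k=1-k/n$, let $d_{kl}$ count how many of $l-k$ and $l+k$ lie in $[1,n]$, and set

$$\mu_l=\sum_{k=1}^b(1+c_k^2-c_kd_{kl}).$$

Each term lies in $[0,2]$, and $\sum_l\mu_l=\sum_kn(1-c_k^2)=\Sigma$.

Assume $\|\mathbf x\|_2=1$. Put $y_l=|x_l|^2$ and

$$A_k=\frac12\sum_{l=1}^{n-k}(y_l+y_{l+k}),\qquad Y_k=\frac12\sum_{l=1}^{n-k}|y_l-y_{l+k}|,\qquad\tau_k=c_k-A_k .$$

The triangle inequality for the plane vectors $(\sqrt{y_ly_{l+k}},\,|y_l-y_{l+k}|/2)$ shows that $\bigl|\int e^{ik\theta}|\hat x|^2\bigr|^2\le A_k^2-Y_k^2$. Therefore

$$V(g,\mathbf x)\ge\sum_{k=1}^b(1-A_k^2+Y_k^2)=\sum_l\mu_ly_l+\sum_{k=1}^b(Y_k^2-\tau_k^2).$$

It remains to show that the last sum is nonnegative.

Let $G(l)=y_1+\dots+y_l-l/n$. Then $G(0)=G(n)=0$ and $2\tau_k=G(k)-G(n-k)$. Fix $k\le n-2$. The sequence $W(l)=G(l+k)-G(l)$, $0\le l\le n-k$, has total variation $2Y_k$, and its two end values add up to $2\tau_k$. So $Y_k\ge|\tau_k-W(l)|$ for every $l$.

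The mean of $W(1),\dots,W(n-k-1)$ is $-2\gamma_k$, where

$$\gamma_k=\frac{\tau_1+\dots+\tau_k}{n-k-1},\qquad\gamma_0=0 .$$

Hence $Y_k\ge|\tau_k+2\gamma_k|$. Since $\tau_k+\gamma_k=(n-k)(\gamma_k-\gamma_{k-1})$, we get

$$Y_k^2-\tau_k^2\ge4(n-k)\gamma_k(\gamma_k-\gamma_{k-1})\ge2(n-k)(\gamma_k^2-\gamma_{k-1}^2).$$

For $b\le n-2$, summation by parts bounds the sum below by $2(n-b)\gamma_b^2$. For $b=n-1$, note that $\tau_1+\dots+\tau_{n-1}=0$, so $\tau_{n-1}=-\gamma_{n-2}$. The sum is then at least $4\gamma_{n-2}^2-\gamma_{n-2}^2\ge0$. □

A frequency cutoff spreads a vector outside $[1,n]$. The next lemma shows that the total cost of this, over a whole basis, does not grow with $n$.

**Lemma 6** *Let $0<\eta\le1$, and let $\chi$ be a real function whose Fourier coefficients satisfy $|\chi_l|\le C\eta(1+\eta|l|)^{-2}$. For unitary $U$ define $\mathbf v_j\in\ell^2(\mathbf Z)$ by $\hat v_j=\chi\hat u_j$. Then*

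$$\sum_{j=1}^nV(g,\mathbf v_j)\ge\Sigma\int\chi^2-Cb .$$

**Proof:** Since $U$ is unitary,

$$w_l:=\sum_j|(\mathbf v_j)_l|^2=\sum_{m=1}^n|\chi_{l-m}|^2 .$$

Thus $w_l\le\int\chi^2\le C\eta$ for all $l$, and $w_l\le C\eta(1+\eta d)^{-3}$ when $l$ is at distance $d\ge1$ from $[1,n]$. Also $\sum_{l\in\mathbf Z}w_l=n\int\chi^2$. Consequently

$$\sum_{l=1}^n\Bigl(\int\chi^2-w_l\Bigr)=\sum_{l\notin[1,n]}w_l\le C,\qquad\sum_{l\notin[1,n]}\sqrt{w_lw_{l\pm k}}\le C.\tag{8}$$

Fix $j$ and write $\mathbf v=\mathbf v_j=\mathbf x+\mathbf y$, where $\mathbf x$ is the restriction of $\mathbf v$ to $[1,n]$. The minimum in $V(g,\mathbf v)$ is attained at some $\lambda$ with all $|\lambda_k|\le1$, and

$$|g-\lambda|^2=\sum_{k=1}^b\bigl(1+|\lambda_k|^2-2\operatorname{Re}\bar\lambda_ke^{ik\theta}\bigr).$$

We expand $|\hat x+\hat y|^2$, discard $|\hat y|^2$, and use $\mathbf x\perp\mathbf y$. This gives

$$V(g,\mathbf v)\ge V(g,\mathbf x)-2\sum_{k=1}^b\sum_{l\notin[1,n]}|v_l|\bigl(|v_{l-k}|+|v_{l+k}|\bigr).$$

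Now sum over $j$. By Lemma 5, the Cauchy–Schwarz inequality and (8),

$$\sum_jV(g,\mathbf v_j)\ge\sum_{l=1}^n\mu_lw_l-Cb\ge\Sigma\int\chi^2-Cb .\qquad\square$$

**Lemma 7** *Let $I$ be an interval on which $|\sin\theta|\ge\sigma>0$. Then for $\theta,\phi\in I$,*

$$|f(\theta)-f(\phi)|^2\ge2\Bigl(1-\frac4{b\sigma}\Bigr)|g(\theta)-g(\phi)|^2 .$$

**Proof:** Let $\psi=(\theta+\phi)/2$ and $\delta=(\theta-\phi)/2$. We may assume $0<\delta<\pi/2$. Put

$$P=\sum_{k=1}^b\sin^2k\delta,\qquad N=\sum_{k=1}^b\sin^2k\delta\,\cos2k\psi .$$

Then $|g(\theta)-g(\phi)|^2=4P$ and $|f(\theta)-f(\phi)|^2=8(P-N)$. So we must show that $|N|\le4P/(b\sigma)$. We use the fact that, for $\alpha\in I$, any sum of consecutive terms $\cos2k\alpha$ has modulus at most $1/\sigma$.

If $b\delta\le\pi/2$, then $\sin^2k\delta$ increases with $k$, and summation by parts gives $|N|\le\sigma^{-1}\sin^2b\delta$. Concavity of the sine gives $P\ge\sum_k(k/b)^2\sin^2b\delta\ge(b/3)\sin^2b\delta$.

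If $b\delta>\pi/2$, the identity

$$\sin^2k\delta\,\cos2k\psi=\tfrac12\cos2k\psi-\tfrac14\cos2k\theta-\tfrac14\cos2k\phi$$

gives $|N|\le1/\sigma$. Moreover $\sum_{k\le b}\cos2k\delta\le1/(2\sin\delta)\le\pi/(4\delta)<b/2$, so $P\ge b/4$. □

**Lemma 8** *For every unitary $U$ and $1\le b<n$,*

$$\sum_{k=1}^be_k(U)\ge\sum_{k=1}^be_k(S_n)-Cb\log2b .$$

**Proof:** By enlarging $C$ we may assume $b\ge8$. Fix a smooth real function $\zeta$, supported in $[-1,1]$, with $\sum_{p\in\mathbf Z}\zeta(y-p)^2=1$. Let $p_0$ be the largest integer with $2^{p_0}\le b/8$. For each $|p|\le p_0$ and each of the intervals $(0,\pi)$ and $(-\pi,0)$, define a window by

$$\chi(\theta)=\zeta(y(\theta)-p),\qquad y(\theta)=\log_2|\tan(\theta/2)|,$$

on that interval, and by zero elsewhere. There are $O(\log b)$ windows. Their squares add up to at most $1$, and to exactly $1$ where $|y|\le p_0$. Hence

$$\sum_\chi\int\chi^2\ge1-C/b .$$

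Associate $\eta=2^{-|p|}\ge8/b$ with $\chi$. Since $|\sin\theta|=2/(2^y+2^{-y})$, the window is supported in an interval on which $\eta/2\le|\sin\theta|\le4\eta$. Since $y'=1/(\ln2\,\sin\theta)$, this interval has length at most $C\eta$, and $|\chi''|\le C\eta^{-2}$. It follows that $\int\chi^2\le C\eta$ and $|\chi_l|\le C\min(\eta,\eta^{-1}l^{-2})$. So Lemma 6 applies.

Let $\hat v_j^{\,\chi}=\chi\hat u_j$. Because $\sum\chi^2\le1$, Definition 2 gives $V(f,\mathbf u_j)\ge\sum_\chi V(f,\mathbf v_j^\chi)$. By (1) and Lemma 7,

$$V(f,\mathbf v_j^\chi)\ge2\Bigl(1-\frac8{b\eta}\Bigr)V(g,\mathbf v_j^\chi),$$

and the factor in parentheses is nonnegative. Lemma 6 now yields

$$\sum_jV(f,\mathbf u_j)\ge2\sum_\chi\Bigl(1-\frac8{b\eta}\Bigr)\Bigl(\Sigma\int\chi^2-Cb\Bigr)\ge2\Sigma-Cb\log2b .$$

In the last step each window costs $O(b)$, because $\Sigma\le2b^2$ and $\int\chi^2\le C\eta$. Finally,

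$$2\Sigma-\sum_{k\le b}2k=\sum_{k\le b}\frac{2k(n-k)}n\ge\sum_{k\le b}e_k(S_n),$$

and (7) completes the proof. □

**Theorem 4** *There is an absolute constant $C$ such that, for all $n$ and all nonincreasing bounds,*

$$R_n(S_n)-R_n^*\le C\sum_{k=1}^{n-1}a_k^2\log2k\qquad\text{and}\qquad R_n(S_n)\le C\,R_n^* .$$

**Proof:** Averaging over all choices of signs $t_k=\pm a_k$ shows that

$$R_n(U)\ge\sum_{k<n}a_k^2e_k(U)=\sum_{b<n}\Delta_b\sum_{k\le b}e_k(U).\tag{9}$$

Here $\Delta_b=a_b^2-a_{b+1}^2\ge0$ for $b<n-1$, and $\Delta_{n-1}=a_{n-1}^2$. By Theorem 1, equality holds in (9) for $U=S_n$. The first assertion follows from Lemma 8 and the inequality $b\log2b\le C\sum_{k\le b}\log2k$.

For the second, note that $(n-k)/(n+1)$ increases with $n$. Comparing with $n=b+1$, we get

$$b(b-1)\ge\sum_{k\le b}e_k(S_n)\ge\frac{(b-1)b(b+1)}{3(b+2)}\ge\frac{b(b-1)}4 .\tag{10}$$

By Lemma 8 there is therefore an absolute $b_0$ such that $\sum_{k\le b}e_k(U)\ge\frac12\sum_{k\le b}e_k(S_n)$ for $b\ge b_0$.

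For $2\le b<b_0$, observe that the commutator $[E_1,E_2]$ has $(2,1)$ entry $1$. The matrices $B_k=p_U(E_k)$ commute, so

$$[E_1,E_2]=[E_1-B_1,E_2]+[B_1,E_2-B_2].$$

As $\|E_2\|_2\le2$ and $\|B_1\|_2\le2$, we obtain $1\le4\sqrt{e_1(U)}+4\sqrt{e_2(U)}$. Hence $e_1(U)+e_2(U)\ge1/32$.

Since also $e_1(S_n)=0$, we have $\sum_{k\le b}e_k(S_n)\le C\sum_{k\le b}e_k(U)$ for every $b$. Now apply (9). □

Combining the results of §3 and §4 gives our main theorem.

**Theorem 5** *Let $a_1\ge a_2\ge\cdots\ge0$ and $a_2>0$. The sine transform is asymptotically minimax if and only if $\sum ka_k^2=\infty$ or the bounds are geometric in the sense of (3).*

**Proof:** If $\sum ka_k^2<\infty$, the assertion follows from (2) and Theorems 2 and 3. Otherwise (9) and (10) give

$$R_n(S_n)\ge\frac12\sum_{k<n}(k-1)a_k^2\to\infty .$$

Since $\log2k=o(k)$, Theorem 4 then shows that $R_n(S_n)-R_n^*=o(R_n(S_n))$. □

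## 5 Examples and Concluding Remarks

Table 1 lists five classes. Its entries follow from Theorems 1 and 5. The bounds in the second and third rows are the Fourier coefficients of test functions (iv) and (i) of [4], which lie on opposite sides of the threshold.

| Bounds $a_k$ | $R_n(S_n)$ as $n\to\infty$ | Asymptotically minimax |
|---|---|---|
| $1$ | $\sim n^2/3$ | yes |
| $(1+k)^{-1}$ | $\sim2\log n$ | yes |
| $(1+k)^{-1.1}$ | finite limit | no |
| $r^k$, $0<r<1$ | $\to2r^4/(1-r^2)^2$ | yes |
| $1$ for $k\le b$, then $0$ (fixed $b\ge2$) | $\to b(b-1)$ | no |

Table 1. Worst squared Frobenius error of the sine transform.

In the last row $\omega_{b+1,b-1}=1$ on $\mathbf V$. So a single plane rotation, in the coordinates $b-1$ and $b+1$, already improves on $S_n$ for large $n$.

For comparison, the optimal circulant preconditioner averages $T$ along wrapped diagonals, so

$$\|T-c(T)\|_F^2=\sum_{k=1}^{n-1}\frac{k(n-k)}n(t_k-t_{n-k})^2 .$$

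Its worst error is asymptotic to $2R_n^*$ in the first row and to $r^{-2}R_n^*$ in the fourth. The minimax criterion thus separates $s(T)$ from $c(T)$, although the clustering theorem of [4] holds for both.

Our results concern the Frobenius criterion that defines these preconditioners, and make no claim about iteration counts. The criterion does control the spread of the preconditioned spectrum. If $T$ is positive definite, the eigenvalues $\lambda_j$ of $p_U(T)^{-1}T$ satisfy

$$\frac{\|T-p_U(T)\|_F^2}{\lambda_{\max}(T)^2}\le\sum_j(\lambda_j-1)^2\le\frac{\|T-p_U(T)\|_F^2}{\lambda_{\min}(T)^2},$$

because the spectrum of $p_U(T)$ lies between the extreme eigenvalues of $T$.

Monotonicity cannot simply be dropped from Theorem 4, since $R_n^*=0$ when only one bound is nonzero. We do not know whether the logarithm in that theorem is necessary, nor the limiting value of $R_n^*$ in the cases covered by Theorem 3.
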